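# Algebraic convergence rates of fractional-power Lyapunov control for ladder quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional-power controller of Su, Kuang and Dong was introduced to steer a ladder $n$-level system to an eigenstate in finite time. We show that it does not arrive from most states near the target, and we ask how fast it converges instead. For a non-degenerate intrinsic Hamiltonian, the answer is given by a tent-map recursion in the controller exponents. Call a solution regular if each level stays populated and the drive it receives from below becomes negligible relative to its amplitude. Along every regular solution, the infidelity decays like one of at most $n-1$ explicit powers of time. For generic exponents, each of these powers occurs on an open set of initial states. For $n\le3$, the classification covers all solutions that neither arrive in finite time nor slide on a discontinuity. For $n=4$ and suitable exponents, some classical solutions do not converge to the target. With a common exponent and any $n\ge3$, the best rate guaranteed for regular solutions is $t^{-(1+\sqrt5)}$, obtained exactly at the exponent $(\sqrt5-1)/2$.

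*Key words:* ladder systems, quantum Lyapunov control, non-smooth control, convergence rate, phase locking.

## 1 Introduction

Lyapunov control produces fields for preparing a quantum state without numerical optimization. Its convergence is usually studied through invariant sets [1,2]. This identifies the limit of a trajectory, but not the time needed for a prescribed accuracy.

To accelerate convergence, Kuang et al. [3] raised the Lyapunov feedback of a qubit to a fractional power. Su et al. [4] extended this design to ladders, with one exponent for each transition, and left the choice of parameters open. Both papers assert finite-time convergence ([3, Theorem 7], [4, Theorem 3]). Their arguments treat a phase factor in the derivative of the Lyapunov function as if it were bounded away from zero. This factor in fact tends to zero along regular solutions, and Lemma 1 below shows that both assertions fail.

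For one transition, this mechanism is known in mechanics. Díaz and Liñán [5], Amann and Díaz [6], and Vázquez [7] studied the oscillator with sublinear friction, where exceptional orbits stop in finite time and others decay algebraically. Lemma 1 adapts their dichotomy. Slow dissipation has also been studied in Hamiltonian chains damped at an end [8,9,10], and a recursion for scaling exponents along a chain appears in [8]. Those works concern conservative couplings at high energy.

In a ladder, however, every coupling is a non-Lipschitz feedback, and population must cross several of them. This raises a question with no two-level counterpart: *which transition limits the convergence, and what rate does it impose?* To our knowledge, it has not been considered before.

This paper makes four contributions. First, we classify the rates of regular solutions in every dimension. Second, for generic exponents we realize every rate in the classification on an open set, with exact asymptotics for all populations. Up to $n-1$ rates can coexist under one controller. Third, we remove the regularity assumption for non-sliding solutions when $n\le3$, and show that it cannot always be removed when $n=4$. Lastly, we find the common exponent with the best guaranteed rate for regular solutions. The proofs use standard ideas from averaging, singular perturbations [11] and topological shooting [12].

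## 2 System Model and Convergence Problem

Consider the ladder system of [4],

$$\dot\psi_j=-i\lambda_j\psi_j+u_{j-1}\psi_{j-1}-u_j\psi_{j+1},\qquad j=1,\dots,n, \tag{1}$$

where $\|\psi\|=1$ and $u_0=u_n=0$. The energies $\lambda_j$ are assumed distinct throughout. The target is level $n$, and *link* $j$ is the transition between levels $j$ and $j+1$.

Write $\psi_j=r_je^{i\phi_j}$, $\theta_j=\phi_{j+1}-\phi_j$ and $[x]^\alpha=\operatorname{sign}(x)|x|^\alpha$. The controller is

$$u_j=k_j[r_j\cos\theta_j]^{\alpha_j},\qquad k_j>0,\quad 0<\alpha_j<1. \tag{2}$$

It is discontinuous where $r_{j+1}=0<r_j$. By a *solution* we mean a Lipschitz curve satisfying (1) for almost every $t\ge0$, where $u_j$ is given by (2) if $r_{j+1}>0$, and takes any measurable value with $|u_j|\le k_jr_j^{\alpha_j}$ otherwise. This includes Filippov solutions and solutions under the phase convention of [4].

Put $p_j=r_j^2$ and $S_j=p_1+\dots+p_j$. The infidelity is $V=S_{n-1}$. With $X_j=r_j|\cos\theta_j|$ and $F_j=|u_j|r_{j+1}$, we have

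$$\dot S_j=-J_j,\qquad J_j=2X_jF_j=2k_jr_{j+1}X_j^{1+\alpha_j}\ge0. \tag{3}$$

Our task is to determine the decay of $V$. Define

$$\delta_n=1,\qquad \delta_j=\frac{|\delta_{j+1}-\alpha_j|}{1+\alpha_j},\qquad j=n-1,\dots,1. \tag{4}$$

The numbers $e_j=(1-\delta_j)/2$ satisfy $e_n=0$ and, for $j<n$, $0<e_j\le\frac12$ and

$$\{e_j,\,1-e_j\}=\Big\{\frac{1-e_{j+1}}{1+\alpha_j},\ \frac{\alpha_j+e_{j+1}}{1+\alpha_j}\Big\}. \tag{5}$$

**Definition 1.** A level $m\le n-1$ is a *bottleneck* if $\delta_m>\delta_j$ for all $m<j<n$. Its *rate* is $\gamma_m=1/\delta_m-1$.

Level $n-1$ is always a bottleneck. By (5), level $n-2$ is one exactly when $\alpha_{n-1}(1+\alpha_{n-2})>1$. Their rates are

$$\gamma_{n-1}=\frac{2\alpha_{n-1}}{1-\alpha_{n-1}},\qquad \gamma_{n-2}=\frac{2}{(1+\alpha_{n-2})(1+\alpha_{n-1})-2}. \tag{6}$$

**Definition 2.** A solution is *regular* if all $r_j$ are positive for large $t$ and

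$$\sigma_j:=k_jr_j^{1+\alpha_j}/r_{j+1}\to0,\qquad j=1,\dots,n-1.$$

The numerator bounds the drive $|u_j\psi_j|$ on level $j+1$. Regularity implies $V\to0$, but it prescribes no rate and no phase behavior.

Below, $c$ and $C$ are positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for large $t$, and $f\sim g$ if $f/g\to1$.

## 3 Phase Dynamics of the Closed Loop

Set

$$s_j=k_jr_{j+1}r_j^{\alpha_j-1},\qquad b_j=[\cos\theta_j]^{\alpha_j}\sin\theta_j,\qquad f_j=s_jb_j.$$

Where all amplitudes are positive, (1) and (2) become

$$\begin{aligned}
\dot r_j/r_j&=\sigma_{j-1}|\cos\theta_{j-1}|^{1+\alpha_{j-1}}-s_j|\cos\theta_j|^{1+\alpha_j},\\
\dot\phi_j&=-\lambda_j-\sigma_{j-1}b_{j-1}-f_j,
\end{aligned} \tag{7}$$

with the terms of links $0$ and $n$ omitted.

**Theorem 1.** *Along a regular solution, $\dot r_j/r_j\to0$ and $\dot\phi_j\to-\mu_j$ for some $\mu_j\in\{\lambda_j,\dots,\lambda_n\}$. With $\Omega_j=\lambda_j-\mu_{j+1}\ne0$, each link has one of two types:*

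- *rotating: $s_j\to0$, $\dot\theta_j\to\Omega_j$ and $\mu_j=\lambda_j$;*
- *locked: $s_j\to\infty$, $\cos\theta_j\to0$, $f_j\to-\Omega_j$ and $\mu_j=\mu_{j+1}$.*

**Proof.** By (7), the claim holds for level $n$. Assume it for level $j+1$, and drop the index $j$. Then

$$\dot s/s=(1-\alpha)s|\cos\theta|^{1+\alpha}+o(1),\qquad \dot\theta=\Omega+f+o(1). \tag{8}$$

**Step 1.** Suppose $s$ stays in a fixed compact subset of $(0,\infty)$ during a late time interval. Then $\dot\theta$ is bounded, and for some small $\kappa>0$ we have $|\dot\theta|\ge|\Omega|/2$ whenever $|\cos\theta|\le\kappa$. Every subinterval of length $2\pi/|\Omega|$ therefore contains a time with $|\cos\theta|\ge\kappa$. The integral of $|\cos\theta|^{1+\alpha}$ over it is thus bounded below.

Lemma 4 in the Appendix now gives $s\to0$ or $s\to\infty$. In the first case, (7) and (8) give all the assertions for a rotating link.

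**Step 2.** Let $s\to\infty$. For any fixed $\kappa>0$,

$$\tfrac{d}{dt}|\cos\theta|=-s|\cos\theta|^\alpha\sin^2\theta+O(1)\le-1$$

at late times with $\kappa\le|\cos\theta|\le\frac12$. Also, $|\cos\theta|\le\frac12$ at arbitrarily late times, since otherwise $\dot s\ge cs^2$ and $s$ would blow up. Hence $\cos\theta\to0$.

Differentiate $[f]^{1/\alpha}=s^{1/\alpha}\cos\theta\,[\sin\theta]^{1/\alpha}$. Since $\cos\theta\to0$ and both $\dot s/s$ and $\dot\theta$ are $O(1+|f|)$, we obtain

$$\tfrac{d}{dt}[f]^{1/\alpha}=-s^{1/\alpha}\big(\dot\theta+o(1+|f|)\big). \tag{9}$$

With (8), this forces $f\to-\Omega$. Then $s|\cos\theta|^{1+\alpha}=|f\cot\theta|\to0$, and (7) gives the remaining assertions. ∎

The last link is always locked, because $r_n\to1$ and $r_{n-1}\to0$.

## 4 Convergence Rate Analysis

### 4.1 Classification of the Rates

We begin with the last link, without assuming regularity. Put $z=\psi_{n-1}e^{-i\phi_n}=x+iy$ and $\omega=\lambda_n-\lambda_{n-1}$. Where $r_n>0$,

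$$\dot z=i\Big(\omega-\frac{u_{n-1}y}{r_n}\Big)z+G-u_{n-1}r_n,\qquad u_{n-1}=k_{n-1}[x]^{\alpha_{n-1}}. \tag{10}$$

Here $G=u_{n-2}\psi_{n-2}e^{-i\phi_n}$ satisfies $|G|\le CV^{(1+\alpha_{n-2})/2}$, and $G=0$ if $n=2$.

**Lemma 1.** *There are $v_0,C_0>0$ such that every solution with $0<V(0)\le v_0$ either satisfies $V(t)\ge ct^{-\gamma_{n-1}}$ for large $t$, or reaches the target in finite time. The second case requires $|y(0)|\le C_0V(0)^{1-\alpha_{n-1}/2}$.*

**Proof.** Write $\alpha=\alpha_{n-1}$, $k=k_{n-1}$ and $N=(K\sqrt V)^{1/\alpha}-|x|$. Choose $K$ large and then $v_0$ small. Where $V>0$ and $N\le0$, (10) and (3) give

$$\tfrac{d}{dt}|x|\le-\tfrac k2|x|^\alpha,\qquad \Big|\tfrac{d}{dt}(K\sqrt V)^{1/\alpha}\Big|\le CV^{\frac{1-\alpha}{2\alpha}}|x|^\alpha\le\tfrac k4|x|^\alpha,$$

so $\dot N>0$ there.

If $N>0$ at some time, then $N\ge0$ afterwards as long as $V>0$. By (3), $\dot V\ge-CV^{1+1/\gamma_{n-1}}$, which gives the first case.

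Otherwise $V$ vanishes by the time $C|x(0)|^{1-\alpha}$. Since $|\dot y|\le C\sqrt V$, the bound on $y(0)$ follows. ∎

Thus finite-time arrival is confined to a cusp of density zero at the target.

For a time window $[t,t+T]$, let $\langle\cdot\rangle$ denote the average over the window. Put

$$\varepsilon=V(t)/T,\qquad T_j=V(t)^{-\delta_j/(1-\delta_j)}\quad(j<n).$$

**Lemma 2.** *Along a regular solution, for $j<n$, all large $t$ and all $T\ge\max_{j\le l<n}T_l$,*

$$\langle r_j\rangle\le C\varepsilon^{e_j}=C\sqrt{V(t)}\,(T_j/T)^{e_j}. \tag{11}$$

**Proof.** Write $\dot r_j=g_{j-1}-a_j$, where $g_j=k_jX_j^{1+\alpha_j}$, $g_0=0$ and $a_j=X_jF_j/r_j$. We claim that

$$\langle r_j\rangle\le C\langle X_j+F_j\rangle,\qquad a_j\le C\min(X_j,F_j). \tag{12}$$

By Theorem 1, $F_j/r_j$ tends to $0$ on a rotating link and to $|\Omega_j|$ on a locked link. Together with $X_j\le r_j$, this proves the second inequality, and also the first for a locked link. On a rotating link, $r_j$ changes by a factor $1+o(1)$ during a revolution of $\theta_j$. Since $T\ge T_{n-1}\to\infty$, we get $\langle r_j\rangle\le C\langle X_j\rangle$.

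We now prove, by downward induction, the pair of bounds

$$\langle r_j\rangle\le C\varepsilon^{e_j},\qquad \langle g_{j-1}\rangle\le C\varepsilon^{1-e_j}.$$

By (3), $\langle J_l\rangle\le\varepsilon$ for every $l$. This gives both bounds for $j=n$, as $g_{n-1}=J_{n-1}/(2r_n)$.

Assume them for $j+1$. Hölder's inequality and the identity $F_j^{1+\alpha_j}=k_jr_{j+1}(J_j/2)^{\alpha_j}$ yield

$$\langle X_j\rangle\le C\varepsilon^{\frac{1-e_{j+1}}{1+\alpha_j}},\qquad \langle F_j\rangle\le C\varepsilon^{\frac{\alpha_j+e_{j+1}}{1+\alpha_j}}.$$

Since $\varepsilon\le1$, (5) and (12) give $\langle r_j\rangle\le C\varepsilon^{e_j}$ and $\langle a_j\rangle\le C\varepsilon^{1-e_j}$. Finally,

$$\langle g_{j-1}\rangle\le\langle a_j\rangle+\sqrt{V(t)}/T,$$

and the last term is at most $\varepsilon^{1-e_j}$ because $T\ge T_j$. ∎

**Lemma 3.** *Let $m\le n-2$ be a bottleneck. Suppose a solution satisfies (11) for $m<j<n$, all $t\ge t_1$, and all $T$ with $\max_{m<l<n}T_l\le T\le T_m$. For each $\eta>0$ there is $v>0$, depending only on $\eta$, the system parameters and the constant in (11), with the following property. If $0<V(t_1)\le v$ and $S_m(t_1)\ge\eta V(t_1)$, then $V(t)\ge ct^{-\gamma_m}$ for large $t$.*

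**Proof.** We may take $\eta\le\frac14$. Since $e_m<e_{m+1}$, (5) gives $(1+\alpha_m)e_m=1-e_{m+1}$.

Suppose $S_m(t)\ge\eta V(t)$, and take $T=\tau T_m$ with $0<\tau\le1$. For fixed $\tau$, all ratios $T_j/T$ with $m<j<n$ are small when $v$ is small. By (3) and (11),

$$S_m(t)-S_m(t+T)\le CV(t)^{\frac{1+\alpha_m}{2}}\,T\varepsilon^{e_{m+1}}=C\tau^{1-e_{m+1}}V(t).$$

Fix $\tau$ so that this is at most $\eta V(t)/2$. Then $S_m(t+T)\ge S_m(t)/2$.

For small $v$, (11) also gives a time in the window at which $\sum_{m<j<n}p_j\le\eta V(t)$. By monotonicity, $V(t+T)\le2S_m(t)$. Therefore

$$S_m(t+T)\ge\tfrac14V(t+T),\qquad V(t+T)\ge\tfrac\eta2V(t).$$

We can thus iterate along $t_{i+1}=t_i+\tau V(t_i)^{-1/\gamma_m}$. This relation gives $V(t_i)\ge(\tau/t_{i+1})^{\gamma_m}$. Hence $V(t)\ge(\eta/2)^2(\tau/t)^{\gamma_m}$ for $t\in[t_{i+1},t_{i+2}]$. ∎

**Theorem 2.** *For every regular solution there is a bottleneck $m$ such that*

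$$V(t)\asymp t^{-\gamma_m}.$$

**Proof.** Let $m$ be the smallest bottleneck with $\limsup S_m/V>0$. It exists because $S_{n-1}=V$. The lower bound follows from Lemma 1 if $m=n-1$, and from Lemmas 2 and 3 otherwise.

Let $l$ be the largest bottleneck below $m$, or $l=0$ and $S_0=0$ if there is none. Then $S_l=o(V)$, and $\delta_j\le\delta_m$ for $l<j<n$. Take $T=KT_m$ with $K$ large. Lemma 2 gives

$$\sum_{l<j<n}\langle r_j\rangle\le\tfrac12\sqrt{V(t)}.$$

For large $t$, it follows that $V(t+T)\le V(t)/4+S_l(t)\le V(t)/2$. So $V$ halves within time $KV^{-1/\gamma_m}$. Summing the halving times gives $V(t)\le Ct^{-\gamma_m}$. ∎

### 4.2 Realization of the Rates

**Theorem 3.** *Let $m$ be a bottleneck, and suppose $\delta_m,\dots,\delta_{n-1}$ are positive and distinct. Put*

$$\beta_j=\frac{e_j}{\delta_m}\quad(j\ge m),\qquad \beta_j=\frac{\beta_{j+1}+\alpha_j}{1-\alpha_j}\quad(j<m).$$

*There is an open set of initial states, accumulating at the target, from which every solution is regular and satisfies*

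$$r_j(t)\sim D_jt^{-\beta_j}\quad(1\le j\le n),\qquad V(t)\sim p_m(t)\sim D_m^2\,t^{-\gamma_m}.$$

*The constants $D_j>0$ are determined by (13) below and do not depend on the initial state.*

The hypothesis on the $\delta_j$ holds outside finitely many hypersurfaces in the space of exponents.

**Proof.** We construct an approximate solution and trap true solutions near it.

**Step 1: the approximate solution.** Designate link $j$ as rotating if $j\ge m$ and $\alpha_j>\delta_{j+1}$, and as locked otherwise. Starting from $\mu_n=\lambda_n$, define $\mu_j$ and $\Omega_j$ by the rules of Theorem 1. Introduce the model currents $\bar J_j=c_jr_j^{A_j}r_{j+1}^{B_j}$, where

$$(A_j,B_j,c_j)=\begin{cases}(1+\alpha_j,\ 1,\ 2k_j\bar c_j)&\text{for a rotating link},\\[2pt] \big(1+\tfrac1{\alpha_j},\ -\tfrac1{\alpha_j},\ 2|\Omega_j|^{1+1/\alpha_j}k_j^{-1/\alpha_j}\big)&\text{for a locked link},\end{cases}$$

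and $\bar c_j$ is the mean of $|\cos\theta|^{1+\alpha_j}$ over a period. By (5), $A_je_j+B_je_{j+1}=1$ for $j\ge m$.

Let $D_n=1$ and

$$c_jD_j^{A_j}D_{j+1}^{B_j}=\begin{cases}2\beta_mD_m^2,&m\le j<n,\\ 2\beta_jD_j^2,&j<m.\end{cases} \tag{13}$$

These equations have a unique positive solution. Indeed, setting the left sides equal to $Q$ for $j\ge m$ makes $D_j$ a fixed multiple of $Q^{e_j}$. The equation $Q=2\beta_mD_m^2$ then determines $Q$, as $2e_m<1$. The remaining $D_j$ follow successively, as $A_j\neq2$.

Let $r_j^*=D_jt^{-\beta_j}$, and use a star for quantities evaluated at $r^*$. Then $\bar J_j^*=Qt^{-1/\delta_m}$ for $j\ge m$, and $\bar J_j^*=-\dot p_j^*$ for $j\le m$. Consequently,

$$\nu_j:=\frac{\bar J_j^*}{2p_j^*}\asymp t^{-\delta_j/\delta_m}\quad(m<j<n),\qquad \nu_j=\frac{\beta_j}{t}\quad(j\le m). \tag{14}$$

**Step 2: the phases.** Put $d_j=f_j+\Omega_j$ for locked links. Put $d_j=0$ for rotating links and for $j=n$, and let $d=\max_j|d_j|$. We work in the region

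$$|\log(r_j/r_j^*)|\le1\quad(j<n),\qquad |\cos\theta_j|\le\tfrac12,\ \ |d_j|\le1\quad(j\text{ locked}). \tag{15}$$

All $o(1)$ terms below are uniform in this region as $t\to\infty$.

For a rotating link, $s_j\asymp\nu_j\to0$ and $\sigma_j\asymp\nu_{j+1}\to0$. For a locked link, $s_j\asymp\nu_j^{-\alpha_j}\to\infty$. Hence $\cos\theta_j=o(1)$ and $\sigma_j=k_j^2r_j^{2\alpha_j}/s_j=o(1)$.

By (7), $\dot r_j/r_j=o(1)$ and $\dot\phi_j=-\mu_j-d_j+o(1)$. The calculation leading to (9) applies, and gives

$$\begin{aligned}
\dot\theta_j&=\Omega_j-d_{j+1}+o(1)&&(j\text{ rotating}),\\
\tfrac{d}{dt}[f_j]^{1/\alpha_j}&=-s_j^{1/\alpha_j}\big(d_j-d_{j+1}+o(1)\big)&&(j\text{ locked}).
\end{aligned} \tag{16}$$

**Step 3: the amplitudes.** For a locked link,

$$J_j=\bar J_j\Big|\frac{f_j}{\Omega_j\sin\theta_j}\Big|^{1+1/\alpha_j}, \tag{17}$$

and we set $\chi_j=0$. For a rotating link, let $\chi_j(\theta)$ be a periodic primitive of $(|\cos\theta|^{1+\alpha_j}/\bar c_j-1)/\Omega_j$. In both cases, (16) and (17) give

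$$J_j=\bar J_j\big(1+O(d)+o(1)\big)+\tfrac{d}{dt}\big(\bar J_j\chi_j(\theta_j)\big).$$

For $j<n$, define the corrected populations

$$\tilde p_j=p_j-\bar J_{j-1}\chi_{j-1}+\bar J_j\chi_j=p_j(1+o(1)),$$

where $\bar J_0=0$. Let $\xi_j=\frac12\log(\tilde p_j/p_j^*)$, $\xi_n=0$ and $\ell_j=A_j\xi_j+B_j\xi_{j+1}$.

For $j>m$ we have $1/t=o(\nu_j)$, and for $j\le m$ we have $\bar J_{j-1}=o(\bar J_j)$. Thus, up to an error $O(d)+o(1)$, the ratio $\dot\xi_j/\nu_j$ equals $e^{-2\xi_j}(e^{\ell_{j-1}}-e^{\ell_j})$ for $j>m$, and $1-e^{\ell_j-2\xi_j}$ for $j\le m$. Hence

$$\dot\xi_j=\nu_j\big((M\xi)_j+O(|\xi|^2+d)+o(1)\big),\qquad (M\xi)_j=\begin{cases}\ell_{j-1}-\ell_j,&j>m,\\2\xi_j-\ell_j,&j\le m.\end{cases} \tag{18}$$

**Step 4: trapping.** Order the indices and factor $M=LU$ as in Lemma 5 in the Appendix. By that lemma and (14), $\nu_l=o(\nu_i)$ whenever $U_{il}\ne0$ and $l\ne i$. So $w=U\xi$ satisfies

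$$\dot w_i=\nu_i\big(U_{ii}(Lw)_i+O(|w|^2+d)+o(1)\big).$$

The linear part is lower triangular with negative diagonal. Let $\|w\|=\max_i\kappa^{\pi(i)}|w_i|$, where $\pi(i)$ is the position of $i$ in the ordering and $\kappa>0$ is small. At any index attaining a nonzero maximum,

$$\tfrac{d}{dt}\kappa^{\pi(i)}|w_i|\le\nu_i\big(-c\|w\|+C\|w\|^2+Cd+o(1)\big). \tag{19}$$

Choose $\rho$ small, then $\eta$ much smaller than $\rho$, then $t_0$ large. Within (15), consider the conditions

$$\|w\|\le\rho,\qquad |d_j|\le(n-j)\eta\quad(j\text{ locked}). \tag{20}$$

For $t\ge t_0$, they make all the inequalities in (15) strict. By (16) and (19), the flow points strictly inward wherever equality holds in (20). The region is therefore forward invariant.

Its section at time $t_0$ has an interior point: take $r_j=r_j^*(t_0)$ for $j<n$, and choose the locked phases so that $d_j=0$. Since the system is autonomous, the interiors of these sections, over all large $t_0$, form an open set of initial states accumulating at the target.

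Along a trapped solution, (16) gives $d_j\to0$ successively from the top link down. Then (19) and $\nu_i\ge c/t$ give $w\to0$, so $r_j\sim r_j^*$. Finally, $2\beta_m=\gamma_m$, and $\beta_j>\beta_m$ for all other $j<n$. ∎

### 4.3 The Role of Regularity

For $n=3$, a freely evolving state with $\psi_2=0$ is a solution, so sliding on a discontinuity must be excluded. For two and three levels, nothing more is needed.

**Theorem 4.** *Let $n\le3$ and $\psi_n\not\equiv0$. If $n=3$, assume that $\{t:\psi_2(t)=0\ne\psi_1(t)\}$ has measure zero. Then the solution either reaches the target in finite time, or satisfies $V\asymp t^{-\gamma_m}$ for a bottleneck $m$.*

**Proof.** By (3), all amplitudes have limits and $\lim r_n>0$.

**Step 1: $r_{n-1}\to0$.** The function $x$ in (10) is Lipschitz for large $t$, and $|x|^{1+\alpha_{n-1}}$ is integrable by (3). Thus $x\to0$. If $\lim r_{n-1}>0$, the same argument applied to $X_{n-2}$ gives $G\to0$. Then $\dot x=-\omega y+o(1)$ has a nonzero limit, which is impossible.

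If $n=2$, or if $n=3$ and $r_1$ vanishes at some time, the solution is eventually a two-level solution. It then either arrives or is regular as a two-level solution, and Theorem 2 applies.

It remains to treat $n=3$ with $r_1>0$ at all times. Then $r_2>0$ almost everywhere, and we show that the solution is regular. Put

$$R=r_1^{1+\alpha_1},\quad \varphi=\phi_1-\phi_3,\quad h=\Re(e^{-i\varphi}z),\quad P=k_1R[h/r_2]^{\alpha_1},\quad W=k_2r_3[x]^{\alpha_2}.$$

Equation (10) reads

$$\dot z=i(\omega+o(1))z+Pe^{i\varphi}-W, \tag{21}$$

with a real $o(1)$ term. For fixed $K$, at times when $r_2\le KR$ we have $s_1\le Cr_2^{2\alpha_1/(1+\alpha_1)}\to0$. At such times,

$$\dot\varphi=\lambda_3-\lambda_1+o(1),\qquad \dot R/R=o(1). \tag{22}$$

**Step 2: $\limsup r_2/R>0$.** Suppose $r_2/R\to0$. By (22), there are arbitrarily late intervals $I$ of fixed length on which $|\cos\varphi|\le\frac12$. On them, $\max(|h|,|x|)\ge r_2/2$ and

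$$\dot h=P-W\cos\varphi+O(r_2),\qquad \dot x=P\cos\varphi-W+O(r_2).$$

Since $P$ has the sign of $h$ and $W$ has the sign of $x$, the function $\Phi=|h|-|x|$ satisfies, almost everywhere on $I$,

$$\dot\Phi\ge\tfrac12(|P|+|W|)-Cr_2\ge c\min(R,r_2^{\alpha_2})>0.$$

In particular, $\Phi$ vanishes at most once on $I$. Using $|\Phi|\le r_2$, we obtain

$$c|I|\le\int_I\dot\Phi\,\big(R^{-1}+|\Phi|^{-\alpha_2}\big)\,dt\le\frac{2\max_Ir_2}{\min_IR}+C\max_Ir_2^{1-\alpha_2}.$$

By (22), the right side tends to zero, a contradiction. Since $R$ is monotone and $r_2\to0$, this step also gives $R\to0$.

**Step 3: $x=o(Y)$, where $Y=|y|+R$.** By (21) and $|\dot R|\le Cr_2$, we have $|\dot Y|\le C(|x|+Y)$. Let $N=|x|-(KY)^{1/\alpha_2}$ with $K$ large. At late times with $N>0$, (21) gives $\frac d{dt}|x|\le-c|x|^{\alpha_2}$, while the derivative of $(KY)^{1/\alpha_2}$ is $o(|x|^{\alpha_2})$. Hence $\dot N\le-cN^{\alpha_2}$ there, and eventually $N\le0$.

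**Step 4: regularity.** Put $\rho=|y|/R$. By Steps 2 and 3, $\rho$ does not tend to zero. While $\rho$ stays in a compact subset of $(0,\infty)$, we have $x=o(R)$, the estimates (22) hold, and $h/r_2=\operatorname{sign}(y)\sin\varphi+o(1)$. The imaginary part of (21) then gives

$$\dot\rho=k_1|\sin\varphi|^{1+\alpha_1}+o(1).$$

By Lemma 4, $\rho\to\infty$, so $\sigma_1\to0$. Step 1 gives $\sigma_2\to0$, and Theorem 2 applies. ∎

With four levels, a level can lock its phase to the one below and block the transfer permanently.

**Theorem 5.** *Let $n=4$, let level $2$ be a bottleneck, and suppose $\gamma_2>2\alpha_1$. For every $a\in(0,1)$ there is a $C^1$ solution with $V(0)\le2a^2$ such that all amplitudes stay positive and $r_1(t)\ge a/2$ for all $t$.*

The hypotheses hold for $\alpha_1=\alpha_2=\alpha_3=2/3$, where $\gamma_2=18/7$. For such exponents the target is not even locally attractive, so [4, Theorem 2] also fails.

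**Proof.** Apply the construction of Theorem 3 to levels $2,3,4$ with $m=2$, but take $D_4=\sqrt{1-a^2}$ and $\Omega_2=\lambda_1-\lambda_4$. Link $2$ is rotating and link $3$ is locked. Define $d_1=\sigma_1b_1+\lambda_2-\lambda_1$, include $|d_1|$ in $d$, and add the constraints

$$|p_1-a^2|\le p_2^*(t_0),\qquad |\cos\theta_1|\le\tfrac12,\qquad |d_1|\le\eta.$$

Start with $p_1(t_0)=a^2$. In this proof, $o(1)$ means uniformly small for $t\ge t_0$ as $t_0\to\infty$.

In this region, $r_4=D_4+o(1)$, $s_1=o(1)$ and $\sigma_1\asymp1/r_2$. Hence $|\cos\theta_1|=O(r_2^{1/\alpha_1})$. Since $\beta_2=\gamma_2/2>\alpha_1$,

$$J_1=O\big(p_2r_2^{1/\alpha_1}\big)=o(p_2/t)=o(\bar J_2).$$

So the first two added constraints remain strict. By (7), $\dot r_j/r_j=o(1)$ for all $j$, and

$$\dot\theta_1=-d_1+o(1),\qquad \dot\theta_2=\Omega_2+d_1-d_3+o(1).$$

Therefore (19), and (16) for link $3$, remain valid. A solution can leave only through $d_1=\pm\eta$. The calculation (9), with $\sigma_1$ in place of $s$, gives

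$$\tfrac{d}{dt}[\sigma_1b_1]^{1/\alpha_1}=\sigma_1^{1/\alpha_1}(d_1+o(1)),$$

so both exits are transversal.

For small $\eta$, none of $\cos\theta_1$, $\cos\theta_3$ and $\dot\theta_2$ vanishes in the region. With $\theta_2$ as the independent variable, the equations are continuous in $\theta_2$ and smooth in the other variables. Solutions are thus unique and depend continuously on their initial data.

Now vary $\theta_1(t_0)$ so that $d_1(t_0)$ sweeps $[-\eta,\eta]$. The values leading to the two exits form disjoint, nonempty, relatively open sets. By connectedness, some solution never exits. Shifting time by $t_0$ completes the proof. ∎

### 4.4 The Optimal Common Exponent

Let $\alpha_*=(\sqrt5-1)/2$, and define

$$\gamma(\alpha)=\begin{cases}\dfrac{2\alpha}{1-\alpha},&0<\alpha\le\alpha_*,\\[8pt] \dfrac{2}{\alpha^2+2\alpha-1},&\alpha_*<\alpha<1.\end{cases}$$

This function has the unique maximum $\gamma(\alpha_*)=1+\sqrt5$.

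**Theorem 6.** *Let $n\ge3$ and $\alpha_1=\dots=\alpha_{n-1}=\alpha$, with arbitrary positive gains.*

*(i) Every regular solution, and for $n=3$ every solution covered by Theorem 4, satisfies $V=O(t^{-\gamma(\alpha)})$. Regular solutions attain this rate on an open set of initial states.*

*(ii) For each $\eta>0$ there is $v>0$ such that every solution, regular or not, with*

$$0<V(0)\le v,\qquad |y(0)|\ge\eta\sqrt{V(0)},\qquad S_{n-2}(0)\ge\eta V(0)$$

*satisfies $V(t)\ge ct^{-\gamma(\alpha)}$ for large $t$.*

**Proof.** (i) The map $\delta\mapsto|\delta-\alpha|/(1+\alpha)$ is a contraction with fixed point $\bar\delta=\alpha/(2+\alpha)$. It sends values below $\bar\delta$ to values above $\bar\delta$. Once an iterate is at least $\bar\delta$, no later iterate exceeds it. So only $n-1$ and $n-2$ can be bottlenecks, and the latter is one exactly when $\alpha(1+\alpha)>1$, that is, $\alpha>\alpha_*$. By (6), the smallest rate is $\gamma(\alpha)$. Now apply Theorems 2, 3 and 4.

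(ii) For $\alpha\le\alpha_*$, this follows from Lemma 1. Let $\alpha>\alpha_*$. By Lemma 3, it suffices to prove (11) for $j=n-1$ and $T_{n-1}\le T\le T_{n-2}$, with a constant independent of the solution.

For small $V$, (10) has the form $\dot z=i\omega z+g$ with $|g|\le C(|x|^\alpha+V^{(1+\alpha)/2})$. Since $\omega\ne0$, variation of constants gives $\int_I|z|\le C\int_I(|x|+|g|)$ on every interval $I$ of length between $1$ and $2$. Summing over such intervals and using (3),

$$\langle r_{n-1}\rangle\le C\varepsilon^{\alpha/(1+\alpha)}+CV(t)^{(1+\alpha)/2}.$$

Here $\alpha/(1+\alpha)=e_{n-1}$. For $T\le T_{n-2}$ we have $\varepsilon^{e_{n-1}}\ge V(t)^{\alpha(1+\alpha)/2}$, so the first term dominates. ∎

The last two conditions in (ii) exclude a fraction of the ball $\{V\le v\}$ that tends to zero with $\eta$. Thus the lower bound holds on a set of density one at the target. For $n=3$, $\gamma(\alpha)$ is the exact rate of all non-sliding solutions from that set.

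## 5 Examples

**The rubidium model.** The simulation in [4] uses $\lambda=(0,1,2)$, $(k_1,k_2)=(1.5,1)$ and $(\alpha_1,\alpha_2)=(1/3,2/3)$. Then $\delta_2=1/5$ and $\delta_1=1/10$, so level $2$ is the only bottleneck.

Consider a solution covered by Theorem 4 that does not arrive in finite time. It has $V\asymp t^{-4}$. Either $r_1$ eventually vanishes, or Lemma 2 with $T$ a large multiple of $t$, together with the monotonicity of $r_1$, gives $r_1=O(t^{-9/4})$. In both cases $V\sim p_2$. By Theorem 1 and (17), $\dot V\sim-2V^{5/4}$, and so

$$V(t)\sim16\,t^{-4}.$$

For a general gain $k_2$ the constant is $16k_2^6$, so a larger gain makes the tail worse.

**Coexisting rates.** If $\alpha_1$ is raised to $2/3$, the rates $t^{-4}$ and $t^{-18/7}$ both occur on open sets. By Theorem 6, the slower one is typical for non-sliding solutions starting near the target.

More generally, choose any $0<\delta_{n-1}<\dots<\delta_1<1/3$ and set

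$$\alpha_{n-1}=\frac{1-\delta_{n-1}}{1+\delta_{n-1}},\qquad \alpha_j=\frac{\delta_j+\delta_{j+1}}{1-\delta_j}\quad(j\le n-2).$$

Every level below the target is then a bottleneck, and Theorem 3 gives $n-1$ different rates under one controller.

**Unequal exponents.** By (4), $\delta_j\le\max(\delta_{j+1},\alpha_j)$. Taking $\alpha_{n-1}$ near $1$ and the other exponents near $0$ makes every $\gamma_m$ as large as desired. For regular solutions, the ceiling $1+\sqrt5$ is therefore a cost of using one exponent on all transitions.

## 6 Conclusion

The recursion (4) determines the possible convergence rates of regular solutions under the fractional-power ladder controller. For generic exponents, each bottleneck holds almost all of the remaining error on its own open set of initial states. With a common exponent, the best guaranteed rate for regular solutions is obtained at $(\sqrt5-1)/2$, for every $n\ge3$, all gains and all non-degenerate energies.

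Two questions are not settled here. For $n\ge4$, we have not shown that almost every solution is regular, and Theorem 5 shows that exceptions can exist. We have also bounded the set of states that arrive in finite time only near the target.

## Appendix

**Lemma 4.** *Let $\rho(t)\ge0$ be locally Lipschitz. Suppose that for each compact interval $\mathcal K\subset(0,\infty)$ there are $c,\tau>0$ with the following property. On all sufficiently late intervals during which $\rho\in\mathcal K$, one has $\dot\rho\ge q-o(1)$, where $q\ge0$ has integral at least $c$ over every subinterval of length $\tau$. Then $\rho\to0$ or $\rho\to\infty$.*

**Proof.** Fix $0<\epsilon<c/\tau$. On a sufficiently late interval of length $T$ with $\rho\in\mathcal K$, the increment of $\rho$ is at least $(c-\epsilon\tau)\lfloor T/\tau\rfloor-\epsilon\tau$. So $\rho$ cannot remain in $\mathcal K$ forever. Since $\epsilon$ is arbitrary, it also cannot cross a non-degenerate $\mathcal K$ downward at late times. Hence $\rho$ has a limit in $[0,\infty]$, and the limit is not in $(0,\infty)$. ∎

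**Lemma 5.** *Under the hypotheses of Theorem 3, list first the indices $m<j<n$ by increasing $\delta_j$, and then $m,m-1,\dots,1$. In this order, the matrix in (18) factors as $M=LU$, where $L$ is unit lower triangular and $U$ is upper triangular with negative diagonal. The columns of $U$ with index $j<m$ have no off-diagonal entries.*

**Proof.** For $m<i\le l<n$, let $\Delta_{i,l}$ be the principal minor of $-M$ on $\{i,\dots,l\}$, and put $\Delta_{l+1,l}=1$. Linearity in the first row gives

$$\Delta_{i,l}=A_i\cdots A_l-B_{i-1}\Delta_{i+1,l}.$$

Thus $q_i=\Delta_{i,l}/(A_{i-1}\cdots A_l)$ satisfies

$$q_{l+1}=1/A_l\in(0,1),\qquad q_i=(1-B_{i-1}q_{i+1})/A_{i-1}.$$

The last expression is $(1-q_{i+1})/(1+\alpha_{i-1})$ or $(\alpha_{i-1}+q_{i+1})/(1+\alpha_{i-1})$, so it stays in $(0,1)$. Hence $\Delta_{i,l}>0$.

Since $M$ is tridiagonal in the natural order, every principal minor of $-M$ on indices above $m$ is a product of such numbers. Gaussian elimination of these indices therefore has negative pivots, in any order.

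The next pivot is $(M\xi)_m$, where $\xi_m=1$ and $(M\xi)_j=0$ for $j>m$. These equations say that $\ell_m=\dots=\ell_{n-1}$, so $\xi_j=e_j/e_m$ for $j\ge m$. The pivot is $2-1/e_m<0$.

Finally, a column $j<m$ of $M$ has entries only in rows $j$ and $j-1$, and hence none above the diagonal in the chosen order. The same is true of $U=L^{-1}M$, and the pivot is $2-A_j=1-1/\alpha_j<0$. ∎
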